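# Three Dynamics, One Proof: Gains, Best Replies, and ESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofbauer showed that in a symmetric matrix game which is negative semidefinite on the directions of the simplex, the equilibrium set is globally asymptotically stable for the best response and the Brown–von Neumann–Nash (BNN) dynamics, and so is the perturbed equilibrium for the smoothed best response dynamics. This covers every game with an interior ESS. We derive all three results, with rates, from one short lemma. The reason is that, up to speed, BNN is itself a best response dynamics, for the payoff gain divided by the Euclidean length of the strategy. The method also shows that every ESS of a matrix game, regular or not, is locally asymptotically stable for BNN.

## 1 Introduction

Fictitious play (Brown, 1951) and the differential equation of Brown and von Neumann (1950) were designed to solve zero-sum games. Fifty years later Hofbauer (2000) proved that these processes, and the smoothed best response dynamics of Fudenberg and Levine (1998), also find an interior *evolutionarily stable strategy* (ESS) in the sense of Maynard Smith and Price (1973). For each dynamics he gave a Lyapunov function and a separate computation of its derivative.

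Hofbauer and Sandholm (2009) extended the theorem to nonlinear payoffs and identified integrability as the property which these dynamics share. Their proofs, like those of Sorin and Wan (2015), still treat the dynamics case by case. Zusai (2020) gave a common framework, built on random switching costs and random sets of available actions, with modifications for the smoothed and the BNN dynamics.

In this paper we show that a single computation suffices. Each of the three dynamics moves the population towards a strategy $z$ that maximizes a *gain* $G(z,x)$ against the current state $x$. The gain is convex in $x$, and it is zero at $x=z$. So moving towards $z$ uses up the gain at least at a proportional rate.

For best responses this reasoning is known. It is the argument of Hofbauer and Sorin (2006) for concave–convex zero-sum games, which Ghosh (2026) has carried over to socially concave games. Gain functions go back to Nikaido and Isoda (1955), and Uryasev and Rubinstein (1994) used them for discrete relaxation algorithms. Our contribution is the choice of gains, in particular (4) below, which brings BNN under the same argument.

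Section 2 introduces the gains, and section 3 the dynamics and the lemma. Section 4 proves Hofbauer's three stability theorems, and section 5 his extension to generalized BNN dynamics. Section 6, which is not needed for these proofs, treats ESS on the boundary.

## 2 Equilibria and gains

Let $A$ be an $n\times n$ payoff matrix, $n\ge2$, and let $\Delta\subset\mathbb R^n$ be the probability simplex. We write $|\cdot|$ for the Euclidean norm and

$$r_i(x)=(Ax)_i-x\cdot Ax,\qquad k_i(x)=\max(r_i(x),0),\qquad \bar k=\sum_i k_i .$$

Then

$$z\cdot r(x)=(z-x)\cdot Ax\quad\text{for } z,x\in\Delta,\qquad\text{in particular}\quad x\cdot r(x)=0. \tag{1}$$

The set of Nash equilibria is $E=\{x\in\Delta: k(x)=0\}$. We consider three measures of the gain from playing $z$ in the population $x$. By (1), *each of them vanishes for $z=x$.*

**1) The plain gain**

$$G_1(z,x)=z\cdot r(x). \tag{2}$$

Its maximizers $z\in\Delta$ form the set $BR(x)$ of best replies, and its maximum is $\max_i r_i(x)$.

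**2) The smoothed gain**

$$G_2(z,x)=z\cdot r(x)+\varepsilon v(z)-\varepsilon v(x),\qquad z,x\in\operatorname{int}\Delta. \tag{3}$$

Here $\varepsilon>0$, and $v:\operatorname{int}\Delta\to\mathbb R$ is strictly concave and $C^1$, with $|v'|\to\infty$ at the boundary. The maximizer is the smoothed best reply $b_\varepsilon(x)=\operatorname{argmax}_z\,[z\cdot Ax+\varepsilon v(z)]$. As usual, these assumptions serve to make $b_\varepsilon$ a well defined continuous map from $\Delta$ into $\operatorname{int}\Delta$ (Rockafellar, 1970, §26). Its fixed points are the *$\varepsilon$-equilibria*.

**3) The normalized gain**

$$G_3(z,x)=\frac{z\cdot r(x)}{|z|}. \tag{4}$$

Since $z\cdot r\le z\cdot k\le|z|\,|k|$, its maximum over $z\in\Delta$ is $|k(x)|$. This value is attained at $z=k/\bar k$ if $k\neq0$, and at $z=x$ if $k=0$.

## 3 Dynamics

The best response, smoothed best response and BNN dynamics are

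$$\dot x\in BR(x)-x, \tag{5}$$

$$\dot x=b_\varepsilon(x)-x, \tag{6}$$

$$\dot x=k(x)-\bar k(x)\,x. \tag{7}$$

A *solution* is a Lipschitz path in $\Delta$ that satisfies the relation for almost all $t\ge0$. Solutions exist from every initial point; for (5) see Aubin and Cellina (1984). They need not be unique, and our stability statements refer to all of them.

By section 2, all three dynamics have the form

$$\dot x=\lambda\,(z-x),\qquad \lambda\ge0,\qquad z\ \text{ a maximizer of }\ G(\cdot,x). \tag{8}$$

The gain is $G_1$, $G_2$, $G_3$, and the speed is $\lambda=1$, $1$, $\bar k$, respectively. Below, $\partial_2$ is the derivative in the second variable.

**Lemma.** *Let $K\subseteq\Delta$ be compact and convex, let $G$ be $C^1$ on $K\times K$, and put $V(x)=\max_{z\in K}G(z,x)$. Along a Lipschitz path in $K$ that satisfies (8) almost everywhere, with $z$ maximizing over $K$, the function $V$ is Lipschitz, and for almost all $t$*

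$$\dot V=\lambda\,\partial_2G(z,x)(z-x). \tag{9}$$

*If $G$ is convex in its second variable, then*

$$\dot V\le\lambda\,\big(G(z,z)-V\big). \tag{10}$$

*Proof.* $V$ is a maximum of uniformly Lipschitz functions, hence Lipschitz. Fix a time $t>0$ at which (8) holds and $V(x(\cdot))$ is differentiable, and keep the maximizer $z$ of that moment fixed. The function $s\mapsto V(x(s))-G(z,x(s))$ is nonnegative and vanishes at $s=t$. So its derivative there is zero, which is (9). A convex function lies above its tangents:

$$\partial_2G(z,x)(z-x)\le G(z,z)-G(z,x). \tag{11}$$

As $G(z,x)=V(x)$, this gives (10). $\square$

Formula (9) is the envelope formula, familiar from Danskin (1966).

To conclude stability we need only the following remark. Suppose that a continuous function $V\ge0$ on a compact state space decreases weakly to $0$ along every solution. Then its zero set is nonempty and globally asymptotically stable. Indeed, by compactness $V$ has a zero, and every neighbourhood of the zero set contains one of the forward invariant neighbourhoods $\{V<c\}$, $c>0$.

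## 4 Evolutionarily stable strategies

An equilibrium $\hat x$ is an ESS if

$$(\hat x-z)\cdot Az>0\qquad\text{for all } z\in BR(\hat x),\ z\ne\hat x. \tag{12}$$

The global results assume that

$$\xi\cdot A\xi\le0\qquad\text{whenever }\sum_i\xi_i=0. \tag{13}$$

Zero-sum games satisfy (13). So does a game with an interior ESS $\hat x$: all components of $A\hat x$ are then equal, so $BR(\hat x)=\Delta$, and (12) says that $(z-\hat x)\cdot A(z-\hat x)<0$ for all $z\neq\hat x$. In this case (12) also shows that $E=\{\hat x\}$.

Under (13) the mean payoff $x\cdot Ax$ is concave on $\Delta$, so every $r_i$ is convex. Therefore $E$ is convex, and $G_1,G_2,G_3$ are convex in $x$. Since they vanish on the diagonal, we have $V(x)\ge G(x,x)=0$, and the Lemma gives for all three dynamics

$$\boxed{\ \dot V\le-\lambda V.\ } \tag{14}$$

It remains to read off the consequences.

### 4.1 The best response dynamics

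**Theorem 4.1** *Under (13), the convex set $E$ is globally asymptotically stable for (5), and $\max_ir_i(x(t))\le e^{-t}\max_ir_i(x(0))$. If there is an interior ESS $\hat x$, every solution reaches $\hat x$ in finite time and stays there.*

*Proof.* The first assertion is (14) with $V=\max_ir_i$ and $\lambda=1$.

For the second, apply the Lemma to $G(z,x)=(z-\hat x)\cdot Ax$. This gain is linear in $x$, its maximizers are the best replies, and its maximum $U$ satisfies $U(x)\ge G(\hat x,x)=0$. By (12), $G(z,z)\le-\gamma<0$ on the boundary of $\Delta$, for some constant $\gamma$. If $x\ne\hat x$, the payoffs $(Ax)_i$ are not all equal, so every best reply lies on the boundary. Hence (10) gives $\dot U\le-\gamma$ until $\hat x$ is reached, which must happen by time $U(x(0))/\gamma$. By the first assertion the solution stays there. $\square$

The function $U$ is a variant of $\max_i(Ax)_i$, which Gaunersdorfer and Hofbauer (1995) used for rock–scissors–paper games.

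### 4.2 The smoothed best response dynamics

**Theorem 4.2** *Under (13), there is exactly one $\varepsilon$-equilibrium $\hat x_\varepsilon$, and it is globally asymptotically stable for (6). If there is an interior ESS $\hat x$, then $\hat x_\varepsilon\to\hat x$ as $\varepsilon\to0$.*

*Proof.* Let $\delta=\min_{i,x}b_\varepsilon(x)_i>0$ and $K=\{x\in\Delta:x_i\ge\delta/2\ \text{for all } i\}$. All values of $b_\varepsilon$ lie in the interior of $K$. Since $\dot x_i\ge\delta-x_i$, the set $K$ is forward invariant, and every solution enters it by time $\log2$. On $K$, (14) reads $\dot V\le-V$, so the zero set of $V$ is nonempty and globally asymptotically stable. Now $V(x)=0$ means that $x$ itself maximizes $G_2(\cdot,x)$, that is, $x=b_\varepsilon(x)$. There is only one such point, because $V$ is the sum of a convex function and the strictly convex function $-\varepsilon v$.

If $\hat x$ is an interior ESS, then $G_2(\hat x,\hat x_\varepsilon)\le0$ gives

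$$(\hat x-\hat x_\varepsilon)\cdot A\hat x_\varepsilon\le\varepsilon\,(\sup v-v(\hat x)).$$

Here $\sup v<\infty$, as $v$ lies below a tangent plane. By (12), $\hat x$ is the only possible limit point of $\hat x_\varepsilon$ as $\varepsilon\to0$. $\square$

### 4.3 The Brown–von Neumann–Nash dynamics

**Theorem 4.3** *Under (13), the set $E$ is globally asymptotically stable for (7), and $|k(x(t))|\le1/t$ for $t>0$. In particular, an interior ESS is globally asymptotically stable.*

*Proof.* Here $V=|k|$ and $\lambda=\bar k\ge|k|$. So (14) gives $\dot V\le-V^2$, whence $V(x(t))\le1/t$. $\square$

For zero-sum games this rate is due to Brown and von Neumann (1950).

## 5 Generalized BNN dynamics

Let $f:\mathbb R_+\to\mathbb R_+$ be continuous, with $f(0)=0$ and $f(u)>0$ for $u>0$. Consider

$$\dot x_i=f(k_i)-x_i\bar f,\qquad \bar f=\sum_jf(k_j). \tag{15}$$

Outside $E$ this is $\dot x=\bar f\,(z-x)$ with $z_i=f(k_i)/\bar f$. Since $f$ need not be monotone, we do not represent $z$ as a maximizer. But (11) holds for every $z$, and this is enough for Hofbauer's Lyapunov function.

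**Theorem 5.1** *Under (13), the set $E$ is globally asymptotically stable for (15). In particular, so is an interior ESS.*

*Proof.* The function $W=\sum_i\int_0^{k_i}f(u)\,du$ is $C^1$, because $f(0)=0$, and it vanishes exactly on $E$. On $E$ we have $\dot x=0$. Elsewhere, (11) for $G_1$ gives

$$\dot W=\sum_if(k_i)\,\dot r_i=\bar f^{\,2}\,\partial_2G_1(z,x)(z-x)\le-\bar f^{\,2}\,z\cdot r=-\bar f\sum_if(k_i)k_i .$$

The right side is bounded away from $0$ on each compact set $\{W\ge c\}$, $c>0$. Hence $W$ decreases to $0$. $\square$

For $f(u)=u^\alpha$, $\alpha>0$, the Lemma applies directly. Replace $|z|$ in (4) by $\|z\|_{1+1/\alpha}$. By Hölder's inequality, the above $z$ is a maximizer and $V=\|k\|_{1+\alpha}$. As $\bar f\ge V^\alpha$, (14) yields $V(x(t))\le(\alpha t)^{-1/\alpha}$. The limit $\alpha\to\infty$ gives the $\ell_1$ norm, which equals $1$ on $\Delta$, and we are back at the plain gain. The same norms serve as potentials in no-regret learning (Hart and Mas-Colell, 2001), whose relation to fictitious play was studied by Viossat and Zapechelnyuk (2013).

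## 6 ESS on the boundary

We now drop (13). Local stability of an arbitrary ESS under (5) is due to Hofbauer (1995). For (7), Hofbauer (2000) reports it under a regularity assumption. Sandholm (2010) proves it for regular ESS, allowing nonlinear payoffs and further dynamics. Regularity requires that no strategy outside the support of $\hat x$ be a best reply to $\hat x$. For matrix games this can be omitted, a fact we have not found in the literature.

**Theorem 6.1** *Every ESS $\hat x$ of a matrix game is locally asymptotically stable for (5) and for (7).*

*Proof.* Put $w(z)=1$ for (5) and $w(z)=1/|z|$ for (7). On $\Delta$ we have $w\ge1$, and $w$ has a Lipschitz constant $L$. Let $B=BR(\hat x)$, and write $\xi=x-\hat x$, $\zeta=z-\hat x$.

If $r_i(\hat x)<0$, then $r_i(x)<0$ for $x$ near $\hat x$. Hence for such $x$ the point $z$ in (8) lies in $B$. For the same reason all equilibria near $\hat x$ lie in $B$, so by (12) $\hat x$ is an isolated equilibrium.

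For $z\in B$ we have $\zeta\cdot A\hat x=0$, so $\zeta\cdot A\zeta=\zeta\cdot Az$, which is negative unless $\zeta=0$. The cone spanned by the polytope $B-\hat x$ is closed. Thus there is an $\eta>0$ with $\zeta\cdot A\zeta\le-2\eta|\zeta|^2$ for all $z\in B$.

Adding a function of $x$ to a gain does not change its maximizers. So (8) holds for

$$G(z,x)=w(z)\,z\cdot r(x)-w(\hat x)\,\hat x\cdot r(x)+\eta|x-\hat x|^2 .$$

Its maximum satisfies $V(\hat x)=0$ and $V(x)\ge G(\hat x,x)=\eta|\xi|^2$. Put $d=w(z)-w(\hat x)$. The function $G(z,\cdot)$ is a quadratic polynomial with leading part $Q(y)=\eta|y|^2-d\,y\cdot Ay$. By Taylor's formula, (9) becomes $\dot V=\lambda(D-V)$ with $D=G(z,z)-Q(z-x)$. For $z\in B$ we have $G(z,z)=w(\hat x)\,\zeta\cdot A\zeta+\eta|\zeta|^2$, and $|d|\le L|\zeta|$. Therefore

$$\begin{aligned}
D&=w(z)\,\zeta\cdot A\zeta+\eta|\zeta|^2-\eta|\zeta-\xi|^2-d\,\big[\zeta\cdot A\xi+\xi\cdot A(\zeta-\xi)\big]\\
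&\le-\big(\eta-2L\|A\|\,|\xi|\big)\big(|\zeta|^2+|\zeta-\xi|^2\big),
\end{aligned}$$

where $\|A\|$ is the operator norm. So $\dot V\le-\lambda V$ near $\hat x$, and the small sublevel sets of $V$ are forward invariant neighbourhoods of $\hat x$. On such a set $\lambda$ is continuous, and positive except possibly at $\hat x$. Hence $V\to0$ and $x(t)\to\hat x$. $\square$

## 7 Conclusion

The three Lyapunov functions of Hofbauer (2000) are, up to squaring and a constant factor, the maxima of three gains, and they all decrease because of the tangent inequality (11). The proof needs no derivative of $b_\varepsilon$, no auxiliary lemma on the smoothed payoff, and no calculation of $\dot k_i$. Nor does it need an invariance principle or a reduction to piecewise linear best response paths.

The gain in brevity does not come from the linearity of the payoffs. Let $Ax$ be replaced by a $C^1$ payoff vector $\pi(x)$ whose derivative satisfies (13) at each point, as in Hofbauer and Sandholm (2009). Then

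$$\partial_2G_1(z,x)(z-x)=-G_1(z,x)+(z-x)\cdot\pi'(x)(z-x)\le-G_1(z,x).$$

This inequality survives division by $|z|$ and addition of $\varepsilon v(z)-\varepsilon v(x)$. So (9) again gives (14) for all three dynamics.

## References

[1] Aubin, J.-P., Cellina, A. (1984): *Differential Inclusions.* Springer.

[2] Brown, G. W. (1951): Iterative solution of games by fictitious play. In: *Activity Analysis of Production and Allocation*, pp. 374–376. Wiley.

[3] Brown, G. W., von Neumann, J. (1950): Solutions of games by differential equations. *Ann. Math. Studies* **24**, 73–79.

[4] Danskin, J. M. (1966): The theory of max-min, with applications. *SIAM J. Appl. Math.* **14**, 641–664.

[5] Fudenberg, D., Levine, D. K. (1998): *The Theory of Learning in Games.* MIT Press.

[6] Gaunersdorfer, A., Hofbauer, J. (1995): Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.* **11**, 279–303.

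[7] Ghosh, A. (2026): Continuous best-response dynamics in concave games. arXiv:2612.39751.

[8] Hart, S., Mas-Colell, A. (2001): A general class of adaptive strategies. *J. Econ. Theory* **98**, 26–54.

[9] Hofbauer, J. (1995): Stability for the best response dynamics. Preprint, as reported in [10].

[10] Hofbauer, J. (2000): From Nash and Brown to Maynard Smith: Equilibria, dynamics, and ESS. *Selection* **1**, 81–88.

[11] Hofbauer, J., Sandholm, W. H. (2009): Stable games and their dynamics. *J. Econ. Theory* **144**, 1665–1693.

[12] Hofbauer, J., Sorin, S. (2006): Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. B* **6**, 215–224.

[13] Maynard Smith, J., Price, G. R. (1973): The logic of animal conflict. *Nature* **246**, 15–18.

[14] Nikaido, H., Isoda, K. (1955): Note on non-cooperative convex games. *Pacific J. Math.* **5**, 807–815.

[15] Rockafellar, R. T. (1970): *Convex Analysis.* Princeton University Press.

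[16] Sandholm, W. H. (2010): Local stability under evolutionary game dynamics. *Theoretical Economics* **5**, 27–50.

[17] Sorin, S., Wan, C. (2015): Finite composite games: Equilibria and dynamics. arXiv:1503.07935.

[18] Uryasev, S., Rubinstein, R. Y. (1994): On relaxation algorithms in computation of noncooperative equilibria. *IEEE Trans. Automat. Control* **39**, 1263–1267.

[19] Viossat, Y., Zapechelnyuk, A. (2013): No-regret dynamics and fictitious play. *J. Econ. Theory* **148**, 825–842.

[20] Zusai, D. (2020): Gains in evolutionary dynamics: A unifying and intuitive approach to linking static and dynamic stability. arXiv:1805.04898.
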